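# Solving two-sided max-linear systems over any linearly ordered group in $\exp((\log mn)^{1+o(1)})$ operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is given for $m\times n$ systems $A\otimes x=B\otimes x$ with entries in an arbitrary linearly ordered group, commutative or not. It decides solvability and finds the maximum solution below a given bound. It is deterministic and handles group elements only by adding, negating and comparing them. Counting each such step as one operation, it needs $(mn)^{2^{O(\sqrt{\log\log mn})}}$ operations, whatever the group and the entries. This bound is not polynomial, but it grows more slowly than $\exp((\log mn)^{1+\varepsilon})$ for every $\varepsilon>0$. Energy games over ordered groups are solved within a bound of the same form.

*Keywords:* Max-algebra; Two-sided equation; Linearly ordered group; Energy game

## 1. Introduction

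Suppose that $n$ workshops supply a long series of components, workshop $j$ releasing its $t$th component at time $x_j(t)$. A component released by $j$ at time $\tau$ reaches the two ends of assembly line $i$ at times $a_{ij}(\tau)$ and $b_{ij}(\tau)$. Let all these functions be increasing and affine. We want schedules for which, in the long run, both ends of every line receive their last components simultaneously. Increasing affine functions form a non-commutative group under composition, linearly ordered by their values at large arguments. Writing the group operation as $+$, we obtain the system

$$\max_{j}(a_{ij}+x_j)=\max_{j}(b_{ij}+x_j)\qquad(i=1,\dots,m),\tag{1}$$

or $A\otimes x=B\otimes x$. It makes sense over every linearly ordered group, a classical setting for max-algebra [12].

For integer entries, a pseudopolynomial method appears in [5], and the problem is equivalent to solving mean-payoff games [1]. Butkovič and Zimmermann [3] proposed a method that only adds, subtracts and compares, and noted that it carries over to other ordered groups of numbers. Their bound $O(m^5n^5)$ was refuted in [2]. In 2026 OpenAI solved mean-payoff games in quasi-polynomial time [10], and also in strongly polynomial time by a recursive *price search*. Comin [4] describes this search and gives explicit degrees, the best of which use work of Hajiaghayi and Mittal.

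These algorithms search a grid of integers. The strongly polynomial bounds in [4] are obtained by first replacing the weights with short integers, in the manner of Frank and Tardos [7]. Without commutativity, even the signs of cycles cannot be preserved in this way. Take a cycle of four pairs of parallel arcs, with weights $\{a,0\}$, $\{b,0\}$, $\{-a,0\}$, $\{-b,0\}$. The choices $(0,0,0,0)$, $(a,0,-a,0)$ and $(0,b,0,-b)$ have weight zero. Commuting weights would force the same for $(a,b,-a,-b)$.

We prove the following result. We are not aware of a published algorithm of comparable speed for non-commutative groups.

**Theorem 1.1.** *There is a deterministic algorithm which, given a system (1) over a linearly ordered group $G$ and $\bar x\in G^n$, finds the maximum solution $x\le\bar x$ or reports that (1) has no solution. It uses $(mn)^{2^{O(\sqrt{\log\log mn})}}$ operations, where an addition, negation or comparison in $G$ counts as one operation. The implied constant does not depend on $G$.*

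Our Algorithm II adapts OpenAI's search, as described in [4, Section 4]. The recursion, the market of predictors with bids and thresholds, the medians and the reweighting argument come from there. We combine them with the halving rule [9] and an ascending auction of the kind studied in [6], whose step resembles that of [3]. The new part is a replacement for the grid. The search runs on a finite list of group elements and may fail. We show that every failure reveals approximate values along a whole path of the game (Theorem 4.3), and that lists built from these values prevent all but a limited number of failures (Lemma 5.2).

## 2. Formulation of the problem

The group $G$ is written additively, and $a\le b$ implies $c+a+d\le c+b+d$. We put $a-b=a+(-b)$ and $|a|=\max(a,-a)$. The order of terms matters throughout; in particular $-(a+b)=-b-a$. Logarithms have base 2.

A *game* is a digraph $(V,E)$ with weights $w_e\in G$, in which every vertex has an outgoing arc and belongs to Max or Min. The weight of a walk is the sum of its weights in the order of traversal. The sign of a cycle does not depend on its starting point. A vertex $u$ of Max has *sign $+$ at* $x\in G^V$ if
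$$x_u\le\max_{e=(u,v)}(w_e+x_v),$$
and sign $-$ otherwise. For a vertex of Min, replace max by min.

Let Min win an infinite play when its partial sums contain an infinite strictly decreasing subsequence. Kozachinskiy [8, Theorem 2] proved that the players have positional strategies such that, from each vertex, one of the two strategies wins. Let $V^+$ and $V^-$ be the winning regions of Max and Min. The winning condition ignores prefixes, so there are arc sets $E^\pm$ inside $V^\pm$ with the following properties.

- $E^+$ contains one arc leaving each Max vertex of $V^+$ and all arcs leaving its Min vertices. Its cycles are non-negative.
- $E^-$ contains one arc leaving each Min vertex of $V^-$ and all arcs leaving its Max vertices. Its cycles are negative.

For $v\in V^+$ let $y_v$ be the least weight of a walk in $E^+$ starting at $v$, the empty walk included. Then
$$y_u\le w_e+y_v\qquad\text{for } e=(u,v)\in E^+.\tag{2}$$

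**Lemma 2.1.** *$V^-=\emptyset$ if and only if all vertices have sign $+$ at some $x$.*

**Proof.** If $V^-=\emptyset$, take $x=y$. Conversely, if all signs at $x$ are $+$, every $u\in V^-$ has an arc $e=(u,v)\in E^-$ with $x_u\le w_e+x_v$. Following such arcs would give a non-negative cycle in $E^-$. □

**Lemma 2.2.** *The problem of Theorem 1.1 reduces to finding $V^-$ in $O(mn^3)$ games with $O(mn)$ arcs each.*

**Proof.** Take Min vertices $j=1,\dots,n$ and two Max vertices $i',i''$ for each row. The arcs $i'\to j$, $i''\to j$, $j\to i''$, $j\to i'$ have weights $a_{ij}$, $b_{ij}$, $-a_{ij}$, $-b_{ij}$. Solutions of (1) are exactly the restrictions of vectors at which all signs are $+$. So Lemma 2.1 decides solvability. Adding a constant on the right to all coordinates preserves solutions, so a solvable system has a solution below $\bar x$.

Add a Min vertex $0$ and arcs $j\to0$ of weight $\bar x_j$. Fix one arc leaving each Max vertex. Consider the vectors with $x_0=0$ and $x_u\le w_e+x_v$ on these arcs and on all arcs leaving $1,\dots,n$. If there are any, the greatest is the vector of least weights of walks to $0$. There are finitely many choices of arcs, and solutions are closed under maximum. Hence the maximum solution $x^*\le\bar x$ exists and has this form. The indices can therefore be ordered so that each $x_j^*$ is one of
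$$\bar x_j,\qquad -a_{ij}+b_{ih}+x^*_h,\qquad -b_{ij}+a_{ih}+x^*_h,\tag{3}$$
with $h$ preceding $j$.

With one further arc $0\to j$ of weight $-c$, Lemma 2.1 tests whether $c\le x_j^*$. Keep for each $j$ the largest value that has passed this test. In each of $n$ passes, test all expressions (3), using the values kept so far in place of $x_h^*$. After $n$ passes the values kept are $x^*$. □

From now on we consider one game with at most $N$ arcs, and hence at most $N$ vertices. We assume that $N$ exceeds a suitable absolute constant; smaller games are solved by listing the strategies. Replace $G$ by the lexicographic product $G\times\mathbb Z$. Put $\iota=(0,1)$ and $\omega=\max_e|w_e|+\iota$. Then $-N\omega\le y_v\le0$, and

$$\text{if } u\in V^+ \text{ has sign } - \text{ at } x,\text{ then } w_e+x_v<x_u \text{ for some } e=(u,v)\in E^+.\tag{4}$$

**Remark 2.1.** Cycles in $E^-$ remain negative for the weights $w_e+\iota$. If $u\in V^-$ has sign $+$ at $x$, then $w_e+\iota+x_v>x_u$ for some $e=(u,v)\in E^-$. Thus, after reversing the order of $G$ and exchanging the signs, $V^-$ with the weights $w_e+\iota$ has all the properties just stated for $V^+$. We argue for $V^+$ only; the same arguments apply to $V^-$.

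## 3. The algorithm

Put $\ell=\lceil\log N\rceil$, let $D$ be the least odd integer with $D\ge3\ell$, and set
$$k=\lceil12\log\ell\rceil,\quad P=2\ell^2+1,\quad M=NP^{D+1},\quad \Lambda=2N(M+1),\quad \Theta=2\Lambda^{N+1}.$$

An *option* $(v,b,c)$ consists of a vertex $v$, a *bid* $b\in G$ and a *cap* $c\in G$. An *agent* is a *buyer* or a *seller* with a list of $k$ options, repetitions allowed. At prices $p\in G^V$ the option has *margin* $-p_v+b$. Buyers prefer larger margins and sellers smaller ones. A buyer's option is *open* if $p_v<c$ and *closed* if $p_v>c$. For sellers these inequalities are reversed.

A *legal choice* is an option that is not closed and is at least as good as every open option of the agent. Abstention is legal if no option is open. The *excess* of $v$ is the number of buyers choosing an option at $v$ minus the number of sellers doing so.

The first algorithm makes all excesses zero. It marks each option *on* or *off* and switches each mark at most once. Write $u\Rightarrow v$ if a buyer choosing $u$ has an equally good on option at $v$, or a seller choosing $v$ has an equally good on option at $u$. Changing that choice moves a unit of excess from $u$ to $v$.

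**Algorithm I**

1. Set all prices to the least cap. Mark the buyers' options on and the sellers' off. Each agent chooses a best on option, and abstains if it has none.
2. If all excesses are zero, STOP. Otherwise fix a vertex $s$ of positive excess.
3. Let $K$ be the set of vertices reachable from $s$ by $\Rightarrow$.
4. If an unswitched option at some $v\in K$ has cap $p_v$, move a unit of excess from $s$ to $v$ along a simple path. Switch that option, let its owner choose again if necessary, and go to 2.
5. Replace $p_v$ by $p_v+\alpha$ for all $v\in K$. Here $\alpha$ is the largest element for which no unswitched cap is exceeded and all choices remain best among the on options. Go to 3.

The second algorithm uses a finite set $W\subseteq G$ containing $0$. It is recursive, and its input is a *history* $p^1,\dots,p^j$ of price vectors. Medians are taken coordinatewise.

**Algorithm II**

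1. If $j=D$, return the median of the history.
2. Call $f+\xi$ an *available cap* if $f\in W$ and $\xi$ is $0$ or a coordinate of the history. Create one buyer and one seller for each list of $k$ options whose caps are available and whose bids are sums of $k$ elements of $W$.
3. Perform the following *probe* $P$ times.
   - Find prices $p$ and choices by Algorithm I.
   - Let $x$ be the output of Algorithm II for $p^1,\dots,p^j,p$.
   - The *verdict* at $v$ is $+$ if $x_v>p_v$, is $-$ if $x_v<p_v$, and is otherwise the sign of $v$ at $x$.
   - A buyer choosing $v$ wins if the verdict is $+$, and a seller if it is $-$. All other agents that did not abstain lose. Replace each winner by two copies and delete the losers.
4. Return the median of the $P$ vectors $x$.

For a run started with the empty history, let $X$ be the set of coordinates of all price vectors returned by Algorithm I. Then $|X|\le M$, and all outputs of Algorithm II lie in $X^V$.

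The last algorithm supplies $W$. Its parameters are
$$g=5+\lceil\sqrt{\log\ell}\,\rceil,\quad\theta=2^g,\quad R=16\theta+6,\quad H=\theta^3\ell,\quad Q=20R\cdot4^{\theta^3},\quad T=Q^{2H},$$
$$F=5NR\Theta,\quad B=4\lceil\log F\rceil(N+1)T,\quad T^*=4N^2B+1,\quad\rho=MT^*.$$

Let $\mathcal A$ consist of the integers $a$ with $|a|\le\Lambda$ and the powers of 2 up to $\Lambda^{N+1}$. For a finite set $S=-S$ containing $0$, put
$$S^*=\{\pm(z+a\delta+a'\delta')\mid z\in S;\ \delta,\delta'\in S+S+S;\ a,a'\in\mathcal A\}.$$
Let $C=\{c_1<c_2<\cdots\}$ be finite, and let exactly $i$ of its elements be at most $z$. The *sample of $C$ at $z$* consists of all $c_j$ such that $\rho^b$ divides $j$ and $|j-i|\le\rho^{b+2}$ for some $b\in\{0,\dots,9R\}$.

**Algorithm III**

1. Set $L_1=\{0,\pm\omega\}\cup\{\pm w_e,\pm(w_e+\iota)\mid e\in E\}$ and $t=1$.
2. Let $C_t$ be the set of sums of $R$ elements of $L_t$. Run Algorithm II with the empty history and $W=(C_t^*)^*$. Denote its set $X$ by $X_t$. This is *round* $t$.
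3. A *guess* is an element $z-\xi+\xi'-z'$ with $z,\xi,\xi',z'\in X_1\cup\dots\cup X_t$. Form $L_{t+1}$ by adding to $L_t$ all guesses, the samples of $C_1,\dots,C_t$ at all guesses, and the negatives of these elements.
4. If $t<T^*$, increase $t$ and go to 2. Otherwise return as $V^+$ the vertices whose output coordinate was positive in a majority of the rounds.

**Remark 3.1.** Section 4 shows that a round is correct unless it improves one of at most $2N^2$ approximations. Section 5 bounds the number of improvements. It also shows, independently of correctness, that $|C_t|\le\rho^{9R}$ and that each call creates at most $2^{\ell^2}$ agents. We use these two facts freely.

## 4. Theoretical background of Algorithm III

**Theorem 4.1.** *Algorithm I ends with legal choices and zero excesses. Its number of operations is polynomial in $N$ and the number of options.*

**Proof.** The following conditions hold throughout:

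- an unswitched option has $p_v\le c$, and a switched one has $p_v\ge c$;
- each agent chooses a best on option if it has one;
- all excesses are non-negative.

By the first condition, open options are on and closed options are off. So the choices are legal.

In step 4 a simple path involves each agent at most once. After the move, $v$ has positive excess. The switch lowers this excess by at most one and lowers no other.

In step 5 each margin $\mu$ at a vertex of $K$ becomes $-\alpha+\mu$, so comparisons inside $K$ do not change. A buyer choosing in $K$ strictly prefers its choice to its on options outside $K$. A seller choosing outside $K$ strictly prefers its choice to its on options in $K$. Other choices cannot cease to be best. Hence $\alpha$ is the least of finitely many positive elements, each a difference of two margins or of the form $-p_v+c$. There is at least one, because some buyer chooses $s$.

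After step 5, either $K$ grows or step 4 applies. So each switch is preceded by at most $N$ price changes. □

Fix a completed round. Call $c\in(G\cup\{-\infty\})^{V^+}$ *stable* if there are no $e=(u,v)\in E^+$ and $z\in X$ with
$$c_v\le z<-w_e+c_u.$$
The minimum of two stable vectors is stable. A *fence* for $(s,\xi)\in V^+\times X$ is a vector $f\in(W\cup\{-\infty\})^{V^+}$ such that
$$f_s=0,\qquad f_v\le y_v-y_s\ \ (v\in V^+),\qquad (f_v+\xi)_{v\in V^+}\text{ is stable}.$$

**Theorem 4.2.** *If every pair in $V^+\times X$ has a fence, the output of the round is positive on $V^+$.*

**Proof.** Consider a probe with vectors $p,x$, and a stable $c$. Then
$$x\ge c\text{ on }V^+\text{ and } p_u\le c_u\quad\Longrightarrow\quad\text{the verdict at $u$ is } +.\tag{5}$$
Otherwise $x_u=p_u=c_u$ and $u$ has sign $-$. Then (4) gives $c_v\le x_v<-w_e+c_u$, contradicting stability.

For a call with history $p^1,\dots,p^j$, put $\mu(v)=4^{|\{i\,:\,p^i_v<c_v\}|}$. Call $c$ *admissible* if it is stable, its finite coordinates are available caps, and $\mu(V^+)\le N(3/2)^j$. We prove by downward induction on $j$ that the output is at least $c$ on $V^+$ for every admissible $c$.

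If $j=D$, a median below $c_v$ would give $\mu(v)\ge2^{D+1}>N(3/2)^D$.

Let $j<D$. Call a set *large* if its $\mu$-mass exceeds $\frac16N(3/2)^j$. Suppose that $c'\le c$ is stable, has caps available to the child of a probe $p$, and $\{v:p_v<c'_v\}$ is not large. Then $c'$ is admissible for the child, since $1+3/6=3/2$.

Call the probe *heavy* if $U=\{v:p_v<c_v\}$ is large. The child of any other probe returns $x\ge c$. It suffices to show that at most $\ell^2$ probes are heavy.

For a probe $p$ and a vertex $s$ with $p_s\le c_s$, take a fence $f$ for $(s,p_s)$ and put
$$c^s_v=\min(c_v,f_v+p_s),\qquad U_s=\{v:p_v<c^s_v\}.$$
Here $c_s^s=p_s$. If $U_s$ is not large, induction and (5) show that the verdict at $s$ is $+$.

Draw $k$ vertices independently, with probabilities proportional to $\mu$. Since $P(k+1)(5/6)^{k-1}<1$, some outcome $S$ has both of the following properties in every probe:

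- $S$ meets $U$ if $U$ is large;
- $S$ meets $U_s$ whenever $s\in S$, $p_s\le c_s$ and $U_s$ is large.

For $s,v\in S$ let $\kappa(s,v)$ be the largest element of $W$ not exceeding $y_v-y_s$. It exists because $-N\omega\in W$. Let $b_v$ be the maximum of
$$\kappa(v_{i-1},v_i)+\dots+\kappa(v_0,v_1)$$
over all sequences in $S$ ending at $v_i=v$, the empty sum included. Closed sequences have sum at most $0$. So the maximum exists, is a sum of $k$ elements of $W$, and satisfies $b_v\ge\kappa(s,v)+b_s$. For $v\in S\cap U_s$ we obtain $p_v<b_v-b_s+p_s$, that is,
$$-p_v+b_v>-p_s+b_s.\tag{6}$$

Assume that some probe is heavy. Consider a buyer whose options are $(v,b_v,c_v)$ for all $v\in S$ with $c_v$ finite. It cannot legally choose $s$ when $U_s$ is large, because (6) then gives a better open option. So none of its copies ever loses. In a heavy probe every copy has an open option, and therefore wins.

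All excesses are zero, so each probe has as many winners as losers and the number of agents is constant. This number is at most $2^{\ell^2}$. Hence at most $\ell^2$ probes are heavy, and the induction is complete.

Finally, choose $a\in\{1,\dots,M+1\}$ so that $[a\omega,(a+1)\omega)$ misses $X$. The constant vector $a\omega>0$ is admissible for the empty history. □

For a fixed $s\in V^+$ write $Y_v=y_v-y_s$. In round $t$ let $Z_v$ be the largest element of $C_t^*$ not exceeding $Y_v$, and put
$$\eta_t(s,v)=-Z_v+Y_v\ge0.$$
This error does not increase with $t$, and $Z_s=0$.

**Theorem 4.3.** *Suppose that $(s,\xi)$ has no fence in round $t$. Then there is a vertex $v$ with $\eta=\eta_t(s,v)>0$ such that:*

(a) *$\eta\ge o+\eta_{t+1}(s,v)$ for some $o$ with $4o\ge\eta$;*

(b) *$E^+$ contains a path from $s$ to $v$ with the following properties. Each of its vertices $u$ has some $z\in X_t-\xi$ with $0\le-z+Y_u\le\Theta\eta$. Each of its arcs $e=(u,u')$ satisfies $0\le-Y_u+w_e+Y_{u'}\le\Theta\eta$.*

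**Proof.** Let $z^\uparrow$ be the least element of $W$ greater than $z$, or $+\infty$ if there is none. A *trail* is a walk $s=v_0,v_1,\dots,v_q$ along arcs $e_1,\dots,e_q$ of $E^+$, together with elements $z_i\in X_t-\xi$ such that
$$w_{e_i}+z_i<f_{i-1},\qquad\text{where } f_0=0,\ f_i=z_i^\uparrow.$$
Suppose that every trail had $f_q\le Y_{v_q}$. Assign to each vertex the largest $f_q$ of a trail ending there, or $-\infty$ if there is none. This would be a fence. So some trail has $f_q>Y_{v_q}$. Take a shortest one. By (2), all its elements satisfy $z_i<Y_{v_i}$.

Put
$$\eta_i=-Z_{v_i}+Y_{v_i},\quad o_i=-Z_{v_i}+z_i,\quad\varphi_i=-Z_{v_i}+f_i,\quad d_i=-Z_{v_i}-w_{e_i}+Z_{v_{i-1}}.$$
Let $\delta_i=\max_{h>i}|d_h|$, with $\delta_q=0$. Then
$$o_i<d_i+\varphi_{i-1},\qquad\eta_i\ge d_i+\eta_{i-1},\qquad\varphi_q>\eta_q.\tag{7}$$
Following a simple path from $v_i$ to $v_q$ among the later arcs gives
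$$\eta_i\le N\delta_i+\eta_q.\tag{8}$$

*Barriers.* Call $\beta$ *allowed* if it is $0$ or has the form $2^h|d_j|$ with $2^h\le\Lambda^{N+1}$. Then $Z_u+a\delta_i+\beta\in W$ for all $u\in V^+$ and $|a|\le\Lambda$. For allowed $\beta$ and $|a|\le\Lambda/2$, we claim that
$$\varphi_i\le a\delta_i+\beta\quad\Longrightarrow\quad\varphi_q\le(a+NM)\delta_i+\beta.\tag{9}$$
There are at most $NM$ elements $-Z_u+z$ with $z\in X_t-\xi$. So for some $a'\in\{a,\dots,a+NM\}$, none lies in $[\chi,\delta_i+\chi)$, where $\chi=a'\delta_i+\beta$. If $h>i$ and $\varphi_{h-1}\le\chi$, then (7) gives $o_h<\delta_i+\chi$. Hence $o_h<\chi$, and so $\varphi_h\le\chi$. This proves (9).

Taking $i=a=0$ and $\beta=0$ gives $\eta_q<NM\delta_0$. Thus $\delta_0>0$, and $\eta_i\le\frac\Lambda2\delta_0$ for all $i$ by (8).

Next take $i\ge1$, $a=-\Lambda/2$ and an allowed $\beta\le\eta_i$. By (8), the conclusion of (9) would give $\varphi_q\le\eta_q$. So its hypothesis fails, and therefore
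$$o_i\ge-\tfrac\Lambda2\delta_i+\beta\qquad\text{for every allowed }\beta\le\eta_i.\tag{10}$$
Using $\beta=0$, we obtain
$$-z_i+Y_{v_i}=-o_i+\eta_i\le\Lambda\delta_0,\qquad -Y_{v_{i-1}}+w_{e_i}+Y_{v_i}=-\eta_{i-1}-d_i+\eta_i\le\Lambda\delta_0.\tag{11}$$

*An improving element.* Let $j$ be the first index with $|d_j|>\Lambda\delta_j$; the last non-zero $d_j$ has this property. Put $\gamma=|d_j|$ and $\sigma=\frac\Lambda2\delta_j$, so that $2\sigma<\gamma$. For $1\le i<j$ we have $\delta_{i-1}\le\Lambda\delta_i$. The $|d_i|$ depend only on the arcs, so they take at most $N$ values. Hence $\delta_0\le\Lambda^N\gamma$.

*Case I: $\eta_j\ge\gamma$.* Choose an allowed $\beta=2^h\gamma$ with $\beta\le\eta_j<2\beta$. By (10), $o_j\ge-\sigma+\beta\ge\sigma$. Thus $\beta\le\sigma+o_j\le2o_j$, and $\eta_j<4o_j$. Put $i=j$.

*Case II: $\eta_j<\gamma$.* Then $d_j=-\gamma$ by (7). From (7) and (10),
$$\varphi_{j-1}>\gamma+o_j\ge\gamma-\sigma>0.$$
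So $j\ge2$. Since $Z_{v_{j-1}}+\gamma-\sigma\in W$, it follows that $o_{j-1}\ge\gamma-\sigma\ge\sigma$. Hence $\gamma\le2o_{j-1}$ and $\eta_{j-1}\le\gamma+\eta_j<4o_{j-1}$. Put $i=j-1$.

In both cases $4o_i\ge\eta_i$ and $2\eta_i\ge\gamma$. Take $v=v_i$. The element $z_i=Z_v+o_i<Y_v$ is a guess and so belongs to $L_{t+1}$. This gives (a). For (b), take a simple path from $s$ to $v$ within the trail, and use (11) together with $\Lambda\delta_0\le\Theta\eta_i$. □

We *charge* such a round to the pair $(s,v)$.

## 5. Computational complexity of the algorithm

To bound the number of charges, we show that the lists acquire shortcuts for the paths of Theorem 4.3(b). These paths may change from round to round, so shortcuts cannot be learned at all vertices at once. The following lemma deals with the resulting delays.

**Lemma 5.1.** *Let $\Gamma_0\subseteq\dots\subseteq\Gamma_H$ be undirected graphs on at most $N$ vertices, and let $\Pi$ be a path in $\Gamma_0$. At each level $h<H$, let each vertex be either quiet or disturbed. Suppose that*

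- *two vertices quiet at level $h$ and at distance at most $8\theta$ in $\Gamma_h$ are at distance at most 2 in $\Gamma_{h+1}$;*
- *each vertex of $\Pi$ is disturbed at fewer than $H/(4\theta)-\ell$ levels.*

*Then any two vertices of $\Pi$ are at distance less than $4\theta$ in $\Gamma_H$.*

**Proof.** Put $a_i=2^{g-i+2}-3$ for $0\le i\le g$. Thus $a_i=2a_{i+1}+3$, $a_g=1$ and $a_0<4\theta$. For a subpath $S$, let $\operatorname{diam}_hS$ be the greatest distance in $\Gamma_h$ between two of its vertices.

We prove by induction on $h$ that, if $\operatorname{diam}_hS\ge a_i$, some vertex of $S$ is disturbed at no fewer than
$$h/(4\theta)-\log|S|-\theta^i+1\tag{12}$$
levels below $h$. The case $h=H$, $i=0$ gives the lemma.

If $h<4\theta^{i+1}$, then (12) is negative. This covers $i=g$, since $H\le\theta^{g+1}$. Otherwise put $h'=h-4\theta^{i+1}$.

Suppose that $\operatorname{diam}_{h'}S>8\theta$. Then $S$ contains two disjoint subpaths with $\operatorname{diam}_{h'}\ge a_0$. One has at most $|S|/2$ vertices, and the induction hypothesis for it gives (12).

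Suppose instead that $\operatorname{diam}_{h'}S\le8\theta$. Call a vertex *calm* if it is quiet at more than half of the levels $h',\dots,h-1$. Any two calm vertices of $S$ are quiet at a common level, and so are at distance at most 2 in $\Gamma_h$. Therefore some subpath $S'\subseteq S$ without calm vertices has $\operatorname{diam}_hS'\ge a_{i+1}$, for otherwise $\operatorname{diam}_hS\le2a_{i+1}+2$.

Apply the induction hypothesis to $S'$ at $h'$. The resulting vertex is disturbed at $2\theta^{i+1}$ or more further levels. The total is at least (12). □

**Lemma 5.2.** *Fewer than $B$ rounds are charged to any pair $(s,v)$.*

**Proof.** Suppose that $B$ rounds are charged to $(s,v)$. By Theorem 4.3(a), the error before four charges is at least twice the error after them. So we can select $(N+1)T$ charged rounds whose errors satisfy $\eta_t\ge F\eta_{t+1}$. We call the selected rounds *times* and number them consecutively. Put $\lambda_t=\Theta\eta_t$, and let $\Pi_t$ be the path from Theorem 4.3(b).

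Split the times into $N+1$ blocks of length $T$. In one block no arc is used for the last time. Renumber this block $1,\dots,T$. Every arc $e=(u,u')$ of its paths is used again later, and so satisfies
$$0\le-Y_u+w_e+Y_{u'}\le\lambda_{T+1}.\tag{13}$$

Divide the block into $Q^2$ equal intervals, called its *parts*, and repeat this to depth $H$. For an interval $I$ ending at time $t$, put $\varepsilon(I)=\lambda_{t+1}$. Define a graph $\Gamma(I)$ on $V^+$ by joining $u$ and $u'$ when the list $L$ at the start of $I$ contains some $x$ with
$$|-Y_u+x+Y_{u'}|\le\varepsilon(I).$$
Edges of $\Gamma(I)$ persist in its parts. By (13), the graph of the whole block contains $\Pi_1,\dots,\Pi_T$. We say that $u$ *appears* at time $t$ if it lies on $\Pi_t$.

*Step 1: choosing hubs.* Let the members of a set $S\subseteq V^+$ be pairwise within distance $R$ in $\Gamma(I)$. We assign to each part $I'$ of $I$ at most one *hub* in $S$. A member *succeeds* in $I'$ if it is the hub or is adjacent to it in $\Gamma(I')$. Otherwise it *fails*. We claim that this can be done so that

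$$\text{each member fails in at most } 20RQ \text{ of the parts in which it appears.}\tag{14}$$

While some member appears in at least $Q$ uncovered parts, let it cover those parts. At most $Q$ members are used. The hub of a part is the member covering the last covered part before it, if there is one.

Fix $u\in S$ and consider the parts in which it appears. Discard the first of these, the last part of $I$, and those for which the previous part containing an appearance of $u$ is uncovered. At most $Q+2$ parts are discarded.

Let $I'$ be a remaining part, with hub $u'$. Let $\lambda$ be the value of $\lambda_t$ at the start of the previous part in which $u$ appears. Both $u$ and $u'$ have appeared since that start and before $I'$. Subtracting their elements from Theorem 4.3(b) gives a guess $z$, processed before $I'$, with
$$|-Y_u+z+Y_{u'}|\le\lambda.$$

Let $C$ be the set $C_\tau$ of the round $\tau$ at which $I$ starts, and put
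$$J(\alpha)=\{x\in C:|-Y_u+x+Y_{u'}|\le\alpha\}.$$
Each such set consists of consecutive elements of $C$. Adding list elements along a path in $\Gamma(I)$ shows that $J(\varepsilon(I'))\ne\emptyset$, because $R\varepsilon(I)\le\varepsilon(I')$.

If $|J(\lambda)|\le\rho|J(\varepsilon(I'))|$, the sample of $C$ at $z$ meets $J(\varepsilon(I'))$. To see this, take $b$ with $\rho^b\le|J(\varepsilon(I'))|<\rho^{b+1}$. Thus a failure requires $|J|$ to fall by a factor greater than $\rho$ between $\lambda$ and $\varepsilon(I')$.

For fixed $u,u'$, the ranges belonging to every second failure overlap at most in endpoints. As $|C|\le\rho^{9R}$, there are at most $18R$ failures for each hub. Now $Q+2+18RQ\le20RQ$ gives (14).

*Step 2: merging classes.* With each interval $I$ we associate positive real weights on $V^+$, and a partition of $V^+$ into classes whose members are pairwise within distance 2 in $\Gamma(I)$. For the whole block, the classes are singletons of weight 1.

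Given these data for $I$, take the classes in order of decreasing total weight. Each class not yet assigned becomes a *leader*. It is united with all unassigned classes at distance at most $8\theta$ from it. Members of such a union are pairwise within distance $16\theta+6=R$, so Step 1 applies to it.

For a part $I'$, the successful members of each union form one new class. The failing members of each old class form a class of their own. The weights change as follows:

- a failing vertex has its weight multiplied by $\theta^{-4}$;
- a successful vertex outside the leader *moves*, and its weight is doubled;
- a successful vertex of the leader is *quiet*, and keeps its weight.

Distinct leaders are more than $8\theta$ apart. Hence quiet vertices satisfy the first hypothesis of Lemma 5.1.

Let $\Phi$ be the sum of the square roots of the class weights. If a leader has weight $\mu_0$ and the other classes in its union have weights $\mu_i\le\mu_0$, then
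$$\Bigl(\mu_0+2\sum_{i\ge1}\mu_i\Bigr)^{1/2}\le\sum_{i\ge0}\mu_i^{1/2}.$$
The failing vertices contribute at most $\theta^{-2}\Phi$. So $\Phi\le N(1+\theta^{-2})^H$ at depth $H$. Along any chain of nested intervals, a vertex with fewer than $\ell$ failures therefore makes at most
$$4g\ell+2\ell+2H\log(1+\theta^{-2})\le(4g+2+3\theta)\ell$$
moves.

*Step 3: a contradiction.* Choose $t\in\{1,\dots,T\}$ uniformly, and follow the intervals containing it. By (14), the probability that some vertex of $\Pi_t$ fails at $\ell$ or more levels is at most
$$N2^H(20R/Q)^\ell=N2^{-H}<1.$$
Fix a time $t$ for which this does not happen. Since $g\ge5$, each vertex of $\Pi_t$ fails or moves at no more than
$$(4g+3+3\theta)\ell<H/(4\theta)-\ell$$
levels. By Lemma 5.1, all vertices of $\Pi_t$ are within distance $R$ of $s$ in $\Gamma(\{t\})$.

Let $C$ now be the set built in step 2 of Algorithm III at time $t$. For each $u\in\Pi_t$ it contains an element $x_u$ with $|-Y_u+x_u|\le R\lambda_{t+1}$, and we may take $x_s=0$.

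The element $x_v$ might exceed $Y_v$, so we correct it. Let $\delta$ be the maximum of $|-x_{u'}-w_e+x_u|$ over the arcs $e=(u,u')$ of $\Pi_t$. By (13), $\delta\le(2R+1)\lambda_{t+1}$. By (2), on each of these arcs
$$-x_{u'}+Y_{u'}\ge-\delta+(-x_u+Y_u).$$
Hence $x_v-N\delta\le Y_v$. This element belongs to $C^*$, and so
$$\eta_t\le N\delta+R\lambda_{t+1}\le4NR\Theta\,\eta_{t+1}<F\eta_{t+1},$$
a contradiction. □

**Theorem 5.3.** *Algorithm III finds the winning regions of a game with at most $N$ arcs, over any linearly ordered group, in $N^{2^{O(\sqrt{\log\log N})}}$ operations.*

**Proof.** By Theorems 4.2 and 4.3 and Lemma 5.2, the output is positive on $V^+$ in all but at most $N^2B$ rounds. By Remark 2.1, it is negative on $V^-$ in all but at most $N^2B$ rounds. So a majority of the $4N^2B+1$ rounds is correct.

We now count operations. We have $\log\ell=O(\theta)$, $\log M=O(\theta\ell)$ and $\log T=O(\theta^6\ell)$. Since $\log F=O(N\log\Lambda)$, also $\log\rho=O(\theta^6\ell)$.

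There are at most $\rho^4$ guesses and at most $\rho$ sets $C_t$. Each sample has at most $(9R+1)(2\rho^2+1)$ elements. Thus $|L_t|\le\rho^9$ and $|C_t|\le\rho^{9R}$.

Since $|S^*|\le2|S|^7|\mathcal A|^2$, we get $\log|W|=O(\theta^7\ell)$. The large multiples in $W$ are computed by doubling. A call of Algorithm II creates at most
$$2\bigl(N|W|^{k+1}(ND+1)\bigr)^k=2^{O(\theta^9\ell)}$$
agents, which is at most $2^{\ell^2}$ for large $N$. This confirms Remark 3.1.

There are at most $\rho$ probes in all. By Theorem 4.1, the total work is $2^{O(\theta^9\ell)}$. Charging by bits for the integer components introduced in Section 2 changes this bound only polynomially. Finally, $\theta=2^{O(\sqrt{\log\log N})}$. □

Theorem 1.1 now follows from Lemma 2.2.

## 6. Conclusions

Two-sided max-linear systems can be solved over every linearly ordered group in $\exp((\log mn)^{1+o(1)})$ operations. No commutativity, Archimedean property, divisibility or numerical encoding of the entries is needed.

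The bound falls short of a polynomial one, and its constants are far too large for practical use. For rational entries the algorithms described in [4] are asymptotically faster. Two features of our method exceed polynomial cost: the $N^{O(\log\log N)}$ probes of Algorithm II, and the growing parameter $\theta$ required in Section 5. Whether polynomially many operations suffice for all linearly ordered groups is left open.
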